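# Which Groups Can a Language Generator Represent? A Dichotomy for Generated Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

Peale, Raman and Reingold (2025) ask a language generator to produce new, valid strings in the same group proportions as its data. We determine which collections of groups can be represented for *every* countable class of languages. If each output distribution must match the data, as in their definition, only essentially finite collections can. If the accumulated outputs must match the data, the answer is governed by a combinatorial parameter that we call the *branch dimension*.

When this dimension is finite, every countable class has an eventually consistent generator whose first $n$ outputs give every group the right expected share up to $O(n^{-1/12})$. The exponent is absolute, and the constant depends only on the dimension. When it is infinite, a single known language forces asymptotic error $1/3$. The condition lies strictly between finite Littlestone dimension and finite VC dimension. For instance, the thresholds of one numerical attribute can always be represented, while those of two attributes in general cannot. All results are information-theoretic.

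## 1 Introduction

In the model of Kleinberg and Mullainathan [KM24], an adversary enumerates an unknown language, and a generator must eventually output only unseen strings of that language. This is possible for every countable class of languages. A successful generator may, however, neglect whole communities that appear in its data. Peale, Raman and Reingold [PRR25] therefore fix a collection $\mathcal A$ of groups and require each output distribution to give every group roughly its share of the data.

Multigroup fairness is meant for rich collections, such as every age range, every region, and their combinations. For infinite collections, the guarantees of [PRR25] need assumptions on how the groups intersect the candidate languages. They show that without such assumptions even one language and a partition can defeat every generator, and they propose richer families of tests as a direction for further work.

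Whoever chooses the groups usually does not know the language. One would like a condition on the groups alone, as VC dimension is a condition on a concept class alone:

> Which collections of groups can be represented, whatever the language is?

**Corpus Representation.** For the definition of [PRR25], almost none can (Proposition 1). The adversary can exhaust a group, after which no new string represents it. This leaves open that the generator represented the group *while it was being shown*. We therefore compare all outputs so far with all data so far. This is also the relevant comparison when the outputs are collected into a synthetic dataset. The requirement that outputs eventually be valid and unseen with probability one is unchanged.

### 1.1 Main Contributions

**A Dichotomy.** The branch dimension of $\mathcal A$ is the greatest height of a binary tree of points in which every root-to-leaf branch is cut out exactly by intersecting two groups or their complements.

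**Theorem (Informal Statement of Theorem 1).** *If $\mathcal A$ has finite branch dimension $d$, then every countable class of languages has an eventually consistent generator with corpus error at most $C_d\,n^{-1/12}$ at every time $n$. Otherwise there is one language on which every eventually consistent generator can be forced to have limiting error at least $1/3$.*

There are thus no slow rates. If each language separately admits limiting error below $1/3$, then all countable classes admit the same polynomial rate.

**Which Collections Are Representable.** The dimension reveals a structure that is not visible in the definition.

**Corollary (Informal Statement of Corollaries 1 and 2).** *In the corpus sense, and for all countable classes:*

- *Finitely many collections can be represented together if and only if every two of them can.*
- *Representability survives adding a collection of finite Littlestone dimension, and taking Boolean combinations of boundedly many groups.*
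- *All intervals of one numerical attribute can be represented. There are two attributes whose thresholds cannot be represented together.*

**Anticipating Rare Examples.** An example that shares its group memberships with many other strings can be imitated after it appears. Other examples may have no substitute and must be anticipated. Our main technical result (Lemma 5) confines such examples in advance to a finite watch list. Among examples singled out by any $k$ groups, the list misses something in only $O_d(k^3)$ time windows. The exponent $3$ does not depend on $d$, and this leads to the absolute rate.

## 2 Related Works

**Language Generation.** Li, Raman and Tewari [LRT25] introduced uniform and non-uniform generation. They and Charikar and Pabbaraju [CP25] showed that countable classes are non-uniformly generatable. Our reduction from an unknown language to a known one uses the intersections of consistent languages from [CP25]. Work on breadth and density [KMV25, KW25] measures coverage of the language. Representation [PRR25] measures agreement with the data.

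**Cumulative Guarantees.** Kleinberg, Peale and Reingold [KPR26] count a generator's mistakes. Their lower bound for finite classes descends a binary tree, as does ours.

The closest work is that of Li, Raman and Tewari on no-regret generation [LRT26]. Their agnostic regret is a one-sided version of our unnormalized corpus error, for deterministic outputs that may be any unseen point of the domain. They characterize it by a horizon-dependent game-tree quantity and show that essentially every sublinear rate occurs. For Littlestone dimension $s$ they prove regret $O(\sqrt{sT\log(1+T/s)})$, a better rate than ours on those classes. Our outputs must also lie in an unknown language, and the guarantee must hold for every countable class. Under these requirements a single number decides feasibility, and arbitrarily slow rates disappear.

**Multigroup Fairness and Outcome Indistinguishability.** Small corpus error is an online form of multiaccuracy [HKRR18] and of outcome indistinguishability [DKRRY21]. Online algorithms for such guarantees appear in [GJNPR22, FP26], without the constraint that outputs be unseen members of an unknown language. Lemma 7 is the standard exponential-weights argument for such problems, in the spirit of Blackwell approachability.

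**Trees in Learning Theory.** Our three-way trees are the trees of list online learning [MSTY23]. The rank argument in Lemma 5 is modeled on Littlestone's optimal algorithm [Lit88]. Lemma 1 belongs to the Ramsey theory of trees [Mil79, FHMST24], and we prove the form we need.

## 3 Preliminaries

Let $\mathcal X$ be countably infinite. A *language* is an infinite subset of $\mathcal X$. A *collection of groups* is any nonempty $\mathcal A\subseteq 2^{\mathcal X}$. It may be uncountable, and its groups may overlap. A *literal* is a group or the complement of a group. For a tuple $a=(A_1,\dots,A_k)$ of sets, the *type* of $x$ is
$$a(x)=(\mathbf 1_{A_1}(x),\dots,\mathbf 1_{A_k}(x)).$$

A *stream* is a sequence of distinct points $x_1,x_2,\dots$. It is an *enumeration* of $K$ if its range is $K$. Since [PRR25] count each distinct example once, we simply discard repetitions.

We use Sauer's lemma [Sau72]: a family of VC dimension $v$ has at most $(m+1)^v$ traces on $m$ points.

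### 3.1 Generators

A *generator* maps $x_1,\dots,x_t$ to a distribution $\mu_t$ on $\mathcal X$. It is *consistent* with $K$ at time $t$ if
$$\mu_t(K\setminus\{x_1,\dots,x_t\})=1.$$
As in [KM24, PRR25], outputs may repeat earlier outputs and may later appear in the data.

The quantity controlled in [PRR25] is
$$\sup_{A\in\mathcal A}\Big|\mu_t(A)-\frac1t\sum_{s\le t}\mathbf 1_A(x_s)\Big|,$$
which we call the *snapshot error*. Say that $\mathcal A$ is *essentially finite on $Z$* if there are finitely many sets and a number $r$ such that every $A\cap Z$, for $A\in\mathcal A$, differs from one of these sets in at most $r$ points.

**Proposition 1.** *If $\mathcal A$ is not essentially finite on $\mathcal X$, then there are a language and an enumeration of it on which every eventually consistent generator has snapshot error with limit superior $1$.*

*Proof.* Call $Z$ *rich* if $\mathcal A$ is not essentially finite on it. When a rich set is split in two, one part is rich. For a rich $Z$ and any $n$, some group splits $Z$ into two parts of size at least $n$, since otherwise every trace is within $n$ points of $\emptyset$ or $Z$. Hence some literal $B$ has $|Z\cap B|\ge n$ with $Z\setminus B$ rich.

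Starting from $X_0=\mathcal X$, choose literals $B_i$, rich sets $X_i=X_{i-1}\setminus B_i$, and finite sets $F_i\subseteq X_{i-1}\cap B_i$ with $|F_i|>i\sum_{j<i}|F_j|$. Enumerate $K=\bigcup_iF_i$ one set at a time. Once $F_i$ is listed, $B_i$ contains at least an $i/(i+1)$ fraction of the data and no unseen point of $K$. ∎

### 3.2 Corpus Representation

**Definition 1 (Corpus Error).** The *corpus error* at time $n$ is
$$\operatorname{err}_n=\sup_{A\in\mathcal A}\ \frac1n\Big|\sum_{t=1}^n\big(\mu_t(A)-\mathbf 1_A(x_t)\big)\Big|.$$

The supremum is unchanged if taken over all literals.

Small snapshot error does not imply small corpus error. Suppose exactly the first $\lfloor n/e\rfloor$ of $n$ examples lie in $A$. A generator with snapshot error zero then gives $A$ about a $2/e$ share of its outputs, twice its share of the data.

**Definition 2 (Universal Representability).** A collection $\mathcal A$ is *universally representable* if every countable class $\mathcal H$ of languages has a generator that, on every enumeration of every $K\in\mathcal H$, is eventually consistent and has $\operatorname{err}_n\to0$.

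## 4 Characterizing Universal Representability

### 4.1 The Branch Dimension

Let $\mathbb T_r(h)$ be the tree of strings over $\{1,\dots,r\}$ of length less than $h$. We call $h$ its height. A *branch* is the set of prefixes of a string of length $h-1$.

**Definition 3 (Branch Dimension).** A tree of points $(z_\sigma)_{\sigma\in\mathbb T_2(h)}$ is *carved* by $\mathcal A$ if for every branch $\beta$ there are literals $B,B'$ with
$$\{\sigma: z_\sigma\in B\cap B'\}=\beta .$$
The *branch dimension* $\mathsf{BD}(\mathcal A)$ is the supremum of the heights of carved trees.

The points of a carved tree are distinct, because some branch separates any two nodes. Any $2^h-1$ points shattered by the literals form a carved tree of height $h$. So if $\mathsf{BD}(\mathcal A)=d$, the literals have VC dimension less than $2^{d+1}$.

**Theorem 1 (Characterization of Universal Representability).** *Let $\mathcal A$ be any collection of groups.*

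1. *Suppose $\mathsf{BD}(\mathcal A)=d<\infty$. Every countable class $\mathcal H$ of languages has a generator with*
$$\operatorname{err}_n\le C_d\,n^{-1/12}$$
*on every stream and for every $n$, where $C_d$ depends only on $d$. For each $K\in\mathcal H$ there is a time $t_K$ from which this generator is consistent on every stream contained in $K$.*

2. *Suppose $\mathsf{BD}(\mathcal A)=\infty$. There is a language $K$ such that every generator, on some enumeration of $K$, is either inconsistent infinitely often or has $\limsup_n\operatorname{err}_n\ge 1/3$.*

*In particular, $\mathcal A$ is universally representable if and only if $\mathsf{BD}(\mathcal A)<\infty$.*

Section 5 develops the ingredients of part 1, and Appendix A completes the proof. We first set up two tools and derive the consequences of the theorem.

### 4.2 Homogeneous Trees

A *copy* of $\mathbb T_r(h)$ in $\mathbb T_r(H)$ is a map $\phi$ such that $\phi(\sigma i)$ extends $\phi(\sigma)i$ whenever $\sigma i\in\mathbb T_r(h)$. Here "extends" allows equality.

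A pair of nodes $(u,w)$ has *position $i$* if $w$ extends $ui$. It has *position $(i,j)$*, for $i\ne j$, if $u$ extends $mi$ and $w$ extends $mj$ for some node $m$. Copies preserve positions. A copy inside a carved tree is carved, since each of its branches is its intersection with a branch of the larger tree.

**Lemma 1.** *Fix $r,q,h$.*

*(i) Every $q$-coloring of the nodes of $\mathbb T_r(qh)$ has a monochromatic copy of $\mathbb T_r(h)$.*

*(ii) For large enough $H$, every $q$-coloring of ordered pairs of nodes of $\mathbb T_r(H)$ has a copy of $\mathbb T_r(h)$ in which pairs with the same position have the same color.*

*Proof.* (i) We show by induction on $h_1+\dots+h_q$ that $\mathbb T_r(h_1+\dots+h_q)$ contains, for some $c$, a copy of height $h_c$ in color $c$. This is trivial if some $h_c=0$. Otherwise let the root have color $c$, and apply the induction to each of its $r$ subtrees with $h_c$ lowered by one. If some subtree yields another color, we are done. If none does, join the $r$ copies to the root.

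(ii) First take two tall trees and color the pairs having one node in each. We can find copies of any prescribed height $h'$ on whose product the color is constant. Indeed, color each node of the second tree by its vector of colors against the top $qh'$ levels of the first, and apply (i). The common vector is a coloring of those levels, and we apply (i) again.

Next we find copies of any prescribed height in which the color of a pair depends only on its position and its longest common prefix. Use (i) to shrink each subtree of the root until the color of $(\text{root},w)$ is constant on it. Use the previous paragraph to make the color constant on each ordered pair of distinct subtrees. Then apply induction on the prescribed height inside each subtree.

Finally, color each non-leaf node $m$ of such a copy by the list of colors, one per position, of the pairs with longest common prefix $m$. Apply (i). ∎

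Suppose each node $u$ carries a point $y_u$ and a $k$-tuple of sets $a_u$. Call the tree *homogeneous* if $a_w(y_u)$ depends only on the position of $(u,w)$. Write $e_i$ for its value in position $i$ and $c_{ij}$ for its value in position $(i,j)$.

**Lemma 2 (Two Literals Suffice).** *Consider a homogeneous tree of height $2h$ with $r\ge2$. Suppose some $e_i$ differs from $c_{12}$ in coordinate $p$ and from $c_{21}$ in coordinate $p'$. Then the $p$-th and $p'$-th entries of the tuples carve a tree of height $h$.*

*Proof.* For $\tau=\tau_1\cdots\tau_t\in\mathbb T_2(h)$, put $u(\tau)=i\tau_1i\tau_2\cdots i\tau_t$ and $z_\tau=y_{u(\tau)}$. For $\sigma$ of length $h-1$, let $w=u(\sigma)i$. If $\tau$ is a prefix of $\sigma$, then $a_w(z_\tau)=e_i$. Otherwise $a_w(z_\tau)\in\{c_{12},c_{21}\}$. So the branch of $\sigma$ consists exactly of the nodes whose type under $a_w$ agrees with $e_i$ in coordinates $p$ and $p'$. ∎

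### 4.3 Consequences

**Corollary 1 (Combining Collections).**

*(a) A finite union $\mathcal A_1\cup\dots\cup\mathcal A_m$ is universally representable if and only if every $\mathcal A_i\cup\mathcal A_j$ is.*

*(b) If $\mathcal A$ is universally representable and $k$ is fixed, so is the collection of all Boolean combinations of $k$ groups of $\mathcal A$.*

*(c) If $\mathcal A$ is universally representable and $\mathcal B$ has finite Littlestone dimension, then $\mathcal A\cup\mathcal B$ is universally representable.*

*Proof.* The forward direction of (a) is immediate. For the rest we use Theorem 1. Take a very tall tree $(y_u)$ carved by the larger collection, and assign to each node $w$ the two literals of some branch through $w$.

(a) Color $w$ by the two collections that supply its literals. By Lemma 1(i), some $\mathcal A_i\cup\mathcal A_j$ carves a tall copy.

(b) The intersection assigned to $w$ is $\{x:f_w(a_w(x))=1\}$, where $a_w$ is a $2k$-tuple from $\mathcal A$ and $f_w$ is a Boolean function. By Lemma 1, pass to a tall homogeneous copy on which $f_w=f$ is constant. Then $f(e_1)=1$ and $f(c_{12})=f(c_{21})=0$. By Lemma 2, $\mathcal A$ carves a tall tree. The resulting bound on the new dimension depends only on $k$ and $\mathsf{BD}(\mathcal A)$.

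(c) Let $a_w$ be the pair of literals assigned to $w$. Pass to a tall homogeneous copy on which each coordinate always comes from the same collection, with the same sign. We have $e_1=(1,1)$, and each of $c_{12},c_{21}$ has a zero coordinate.

Suppose $c_{ij}$ is zero in a coordinate that comes from $\mathcal B$. Put $u_t=(1i)^t$ and $w_s=(1i)^s1j$. That entry of $a_{w_s}$ contains $y_{u_t}$ exactly when $t\le s$. Binary search on this threshold pattern gives a Littlestone tree of logarithmic depth for $\mathcal B$, which is impossible when the copy is tall enough. So the zero coordinates come from $\mathcal A$, and Lemma 2 shows that $\mathcal A$ carves a tall tree. ∎

**Corollary 2 (One Attribute, but Not Two).**

*(a) For any $f:\mathcal X\to\mathbb R$, the groups $f^{-1}(I)$, with $I$ an interval, form a universally representable collection. So does every hierarchy, that is, every collection whose groups are pairwise nested or disjoint.*

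*(b) On $\mathcal X=\mathbb N^2$, the groups $\{(x,y):x\le\theta\}$ and $\{(x,y):y\le\theta\}$ together have VC dimension $2$ and are not universally representable.*

*Proof.* (a) For the groups $\{f\le\theta\}$ and $\{f<\theta\}$, an intersection of two literals is the preimage of an interval. A tree of height $3$ has two leaves $z,z'$ with $f(z)$ weakly between $f(\text{root})$ and $f(z')$. The branch of $z'$ then cannot be cut out. So the dimension is at most $2$, and Corollary 1(b) gives an absolute bound for intervals. On each finite set, the traces of a hierarchy are intervals of a depth-first ordering, so the same bound applies.

(b) The collection is a union of two chains, so it has fewer than eight traces on any three points. It shatters $\{(2,3),(3,2)\}$. Now map each node of $\mathbb T_2(h)$ to its two ranks in the left-first and right-first preorder traversals. The nodes that come no later than a given leaf in both traversals are exactly those on its branch. Thus the branch dimension is infinite. ∎

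Taking $\mathcal A=\{\mathcal X\}$ in Corollary 1(c), we obtain
$$\text{finite Littlestone dimension}\ \Longrightarrow\ \text{universally representable}\ \Longrightarrow\ \text{finite VC dimension}.$$
By Corollary 2, neither implication reverses. In particular, every partition is universally representable, including the one used for the impossibility result of [PRR25].

## 5 Generating with Polynomially Small Error

Throughout this section $\mathsf{BD}(\mathcal A)=d<\infty$, and implicit constants depend only on $d$. Replace $\mathcal A$ by the closure of its literals in the product topology on $\{0,1\}^{\mathcal X}$. The traces of literals on finite sets do not change, so neither does the dimension. Now $\mathcal A$ is compact, is closed under complements, and has VC dimension $v<2^{d+1}$.

Fix a language $L$ and positive integers $N,k$.

**Definition 4 (Rare Point).** A point $x\in L$ is *rare* for $a\in\mathcal A^k$ if fewer than $N$ points of $L$ have type $a(x)$.

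The generator will keep a finite watch list. It anticipates examples on the list and imitates the others afterwards. Imitation works provided that no tuple makes many of the unlisted examples rare. The main task is to choose lists with this property.

### 5.1 Watch Lists for Rare Points

Applying Lemma 1(ii) to $k$-tuples would cost far more than a polynomial in $k$. We apply it only to pairs, through the following notion.

A *three-way tree* of height $h$ assigns to each $u\in\mathbb T_3(h)$ a point $y_u$ and three distinct vectors $e_1(u),e_2(u),e_3(u)\in\{0,1\}^k$. For every $s\in\{1,2,3\}^h$, some $a\in\mathcal A^k$ must satisfy $a(y_u)=e_i(u)$ whenever $s$ extends $ui$.

**Lemma 3.** *There is $g=g(d)$ such that, for every $k$, there is no three-way tree of height $gk^2$.*

*Proof.* Any three distinct binary vectors remain distinct on some two coordinates. Color each node by such a pair of coordinates. Lemma 1(i) gives a monochromatic copy of height $g$. Projecting to its two coordinates, we obtain a three-way tree with $k=2$.

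Give each node $w$ a pair of groups that realizes some string extending $w$. If $g$ is large enough, Lemma 1(ii) with four colors gives a homogeneous copy of height $2(d+1)$. Its values $e_1,e_2,e_3$ are distinct, so one of them differs from both $c_{12}$ and $c_{21}$. Lemma 2 gives a carved tree of height $d+1$, a contradiction. ∎

A *rare tree* of width $b$ and depth $D$ is a rooted tree in which every non-leaf has $b$ children and every leaf is at distance $D$ from the root. Each non-root node carries a point of $L$, and siblings carry distinct points. Each leaf carries a tuple in $\mathcal A^k$ for which all points on its path are rare.

**Lemma 4.** *For some $D=O(k^3)$ and $b=N\,2^{O(k^4)}$, both independent of $L$, there is no rare tree of width $b$ and depth $D$.*

*Proof.* Put
$$h=2k(d+1),\qquad m=gk^2,\qquad D=hm,$$
$$M_0=D\,2^{kD},\qquad M=D\,2^{1+(h+1)vk},\qquad b=N\,2^{2h+2}M_0M^m.$$
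These have the stated orders. Given a rare tree, we construct a three-way tree of height $m$, contradicting Lemma 3.

**Step 1: Thinning.** Consider a tree of width $w$ and depth at most $D$, and a set containing at least a $\delta$ fraction of its leaves. For each positive integer $w'\le\delta w/D$, there is a subtree of width $w'$, with the same root and depth, whose leaves all lie in the set.

To see this, call a leaf good if it lies in the set. Call any other node good if it has at least $w'$ good children. If the root were bad, a uniformly random path would step from a bad node to a good one with probability less than $Dw'/w\le\delta$. This contradicts the size of the set.

Each leaf's tuple assigns a sequence of $D$ types to the points on its path. There are at most $2^{kD}$ such sequences. Thin to width $b/M_0$ so that every leaf has the same sequence $\theta_1,\dots,\theta_D$.

**Step 2: Choosing a binary skeleton.** Consider any subtree of the thinned tree that is rooted at depth $s\le D-h$, extends to depth $D$, and has width $w$, where $w$ is a multiple of $M$ and $w\ge N2^{2h+2}$.

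Choose nodes $u_\tau$ for $\tau\in\{1,2\}^{\le h}$ at random. Let $u_\emptyset$ be the root of the subtree, and let $u_{\tau1},u_{\tau2}$ be independent uniform children of $u_\tau$. For nonempty $\tau$, let $z_\tau$ be the point at $u_\tau$.

For $|\sigma|=h$, call a leaf below $u_\sigma$ *$\sigma$-clean* if its tuple $a$ satisfies
$$a(z_\tau)\ne\theta_{s+|\tau|}\quad\text{for every $\tau$ that is not a prefix of }\sigma .$$

Fix such a pair $\sigma,\tau$ and draw a uniform leaf below $u_\sigma$. Given this leaf and the parent of $u_\tau$, the point $z_\tau$ is uniform among $w$ distinct points of $L$. Fewer than $N$ of them have type $\theta_{s+|\tau|}$, because the leaf's own path contains a rare point of that type. So the displayed condition fails for $\tau$ with probability less than $N/w$.

There are fewer than $2^{2h+1}$ pairs $\sigma,\tau$. The expected sum, over $\sigma$, of the fractions of unclean leaves is therefore at most $1/2$. Fix a skeleton in which at least half the leaves below each $u_\sigma$ are $\sigma$-clean.

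By Sauer's lemma, tuples assign types to the points $z_\tau$ in at most $2^{(h+1)vk}$ ways. So Step 1 gives, below each $u_\sigma$, a subtree $\mathcal T_\sigma$ of width $w/M$ whose leaves are $\sigma$-clean and agree on the type of every $z_\tau$. Call this type $c_\sigma(\tau)$. Then
$$c_\sigma(\tau)=\theta_{s+|\tau|}\iff \tau\text{ is a prefix of }\sigma. \tag{1}$$

**Step 3: Some point receives three types.** Suppose that for each nonempty $\tau$, the type $c_\sigma(\tau)$ takes at most two values as $\sigma$ varies. By (1), it equals $\theta_{s+|\tau|}$ when $\sigma$ extends $\tau$, and it takes one fixed different value otherwise. Color $\tau$ by a coordinate $p$ where these two values differ, together with the bit of $\theta_{s+|\tau|}$ in that coordinate.

There are $2k$ colors, and the strings $\tau$ beginning with $1$ form a binary tree of height $h$. Lemma 1(i) gives a monochromatic copy of height $d+1$.

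Given a branch of this copy, choose $\sigma$ extending its last node and a tuple from a leaf of $\mathcal T_\sigma$. The $p$-th entry of that tuple, or its complement, cuts out the branch. So the copy is carved, contradicting $\mathsf{BD}(\mathcal A)=d$.

**Step 4: Recursion.** We have found a point and three subtrees of width $w/M$, rooted at depth $s+h$. The point has a constant type on the leaves of each subtree, and the three types are distinct.

Start at depth $0$ and repeat Steps 2 and 3 inside each of the three subtrees. The choice of $b$ and $D$ allows $m$ rounds. This produces a three-way tree of height $m$, realized by the tuples at the surviving leaves. ∎

**Lemma 5 (Watch Lists).** *Let $D,b$ be as in Lemma 4. To each finite $S\subseteq L$ one can assign a set $Y(S)\subseteq L$ with $|Y(S)|\le b(|S|+1)^D$ so that the following holds. For every $a\in\mathcal A^k$ and every chain $S_0\subseteq S_1\subseteq\cdots$ of finite subsets of $L$, fewer than $D$ of the sets $S_{i+1}\setminus Y(S_i)$ contain a point that is rare for $a$.*

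*Proof.* Call a finite $Q\subseteq L$ *admissible* if some tuple makes all its points rare. Its *rank* is the greatest depth of a rare tree of width $b$ in which every leaf tuple makes all points of $Q$ rare. Rare trees can be truncated, so ranks lie in $\{0,\dots,D-1\}$ by Lemma 4. Enlarging $Q$ cannot raise its rank.

Let $Y_Q$ be the set of $y\in L$ for which $Q\cup\{y\}$ is admissible and has the same rank as $Q$. Then $|Y_Q|<b$. Otherwise we could place $b$ such points on the children of a new root and attach their trees, obtaining a deeper tree for $Q$.

Let $Y(S)$ be the union of $Y_Q$ over admissible $Q\subseteq S$ with $|Q|<D$. This satisfies the size bound.

Given $a$ and the chain, start with $Q=\emptyset$ and go through the indices in order. Whenever $S_{i+1}\setminus Y(S_i)$ contains a point rare for $a$, add one such point to $Q$. Before step $i$ we maintain that $Q\subseteq S_i$, that all points of $Q$ are rare for $a$, and that $|Q|+\operatorname{rank}(Q)<D$. These give $Y_Q\subseteq Y(S_i)$, so each addition lowers the rank and preserves the invariant. Hence there are fewer than $D$ additions. ∎

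### 5.2 Imitation and Anticipation

Call a distribution on $L$ *spread* if it has finite support and gives each point mass at most $1/N$. Let $0<\varepsilon\le1$.

**Lemma 6 (Imitation).** *There is $C=C(d)$ such that the following holds when $k\ge C\varepsilon^{-1}\log(2/\varepsilon)$. Let $R\subseteq L$ be finite, and suppose each tuple in $\mathcal A^k$ makes at most $m$ points of $R$ rare. Then some spread distribution $\rho$ satisfies*
$$\big|\,|R\cap A|-|R|\,\rho(A)\big|\le m+\varepsilon|R|+1\qquad\text{for all }A\in\mathcal A .$$

*Proof.* We may assume $R\neq\emptyset$. Let $\nu$ be a Borel probability measure on $\mathcal A$. For $x,y\in L$, let $E_{xy}$ be the set of groups containing exactly one of $x,y$.

The sets $\{A:x\in A\}$ form a family of VC dimension less than $2^{v+1}$ [Ass83]. By Sauer's lemma, their symmetric differences $E_{xy}$ have VC dimension $O(1)$. For a countable measurable family of bounded VC dimension, the $\varepsilon$-net theorem [HW87] provides $O(\varepsilon^{-1}\log(2/\varepsilon))$ elements that meet every member of measure greater than $\varepsilon$. Thus some $a\in\mathcal A^k$ satisfies
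$$a(x)=a(y)\ \Longrightarrow\ \nu(E_{xy})\le\varepsilon .$$

If $x\in R$ is not rare for $a$, let $\rho_x$ be uniform on $N$ points of $L$ with the same type as $x$. Otherwise let $\rho_x$ be any spread distribution. The average $\rho$ of the $\rho_x$ is spread and satisfies
$$\Phi(\nu,\rho):=\int\big(|R\cap A|-|R|\rho(A)\big)\,d\nu(A)\le m+\varepsilon|R| .$$

The function $\Phi$ is affine in each variable and weak-* continuous in $\nu$. The measures $\nu$ form a compact convex set, and the spread distributions form a convex set. Under these conditions the minimax theorem [Fan53] gives
$$\inf_\rho\max_\nu\Phi=\max_\nu\inf_\rho\Phi\le m+\varepsilon|R|.$$
Choose $\rho$ within $1$ of the infimum. Closure under complements makes the bound two-sided. ∎

**Lemma 7 (Anticipation).** *Let $\mathcal F$ be a nonempty family of subsets of a finite set $\Omega$, closed under complements. In each of $\ell\ge2\varepsilon^{-2}\ln|\mathcal F|$ rounds, a nonempty $\Omega_t\subseteq\Omega$ is announced, a player picks $y_t\in\Omega_t$, and an opponent then picks $\omega_t\in\Omega_t$. The player can ensure that*
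$$\Big|\sum_{t\le\ell}\big(\mathbf 1_F(\omega_t)-\mathbf 1_F(y_t)\big)\Big|\le\varepsilon\ell\qquad\text{for all }F\in\mathcal F.$$

*Proof.* Put $\delta_t(F)=\mathbf 1_F(\omega_t)-\mathbf 1_F(y_t)$ and $w_t(F)=\exp(\varepsilon\sum_{s<t}\delta_s(F))$. The player picks $y_t\in\Omega_t$ to maximize $\sum_Fw_t(F)\mathbf 1_F(y)$. Then $\sum_Fw_t(F)\delta_t(F)\le0$.

For $|\delta|\le1$ we have $e^{\varepsilon\delta}\le\cosh\varepsilon+\delta\sinh\varepsilon$. So the total weight grows by a factor of at most $\cosh\varepsilon\le e^{\varepsilon^2/2}$ per round. Hence
$$\varepsilon\sum_t\delta_t(F)\le\ln|\mathcal F|+\varepsilon^2\ell/2\le\varepsilon^2\ell.$$
Apply this to $F$ and to its complement. ∎

### 5.3 Generating from a Known Language

**Proposition 2.** *For every language $L$ and every $T\ge2$, there is a strategy with the following property. On any stream in $L$, before seeing $x_t$ for $t\le T$, it outputs a distribution $\lambda_t$ on $L\setminus\{x_1,\dots,x_{t-1}\}$, and*
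$$\Big|\sum_{t\le n}\big(\lambda_t(A)-\mathbf 1_A(x_t)\big)\Big|=O(T^{10/11}\log^7T)$$
*for all $n\le T$ and $A\in\mathcal A$. The implicit constant depends only on $d$.*

*Proof.* **Parameters.** Put $\varepsilon=T^{-1/11}$ and $N=T^2$. Take $k=\Theta(\varepsilon^{-1}\log T)$ large enough for Lemma 6. For $|S|\le T$, the lists of Lemma 5 have size at most $b(T+1)^D=2^{O(k^4)}$.

Divide time into *windows* of length $\ell=\Theta(k^4\varepsilon^{-2})$, with a sufficiently large constant. Group the windows into *blocks* of length
$$W=\ell\lceil D/\varepsilon\rceil=O(k^7\varepsilon^{-3})=O(T^{10/11}\log^7T).$$
The strategy keeps a queue of spread distributions. Initially it holds $W$ arbitrary ones.

**Within a window.** Let $S$ be the set of examples seen before the window, and let $U=Y(S)$. Put $\Omega=U\cup\{\star\}$ for a new symbol $\star$. Let $\mathcal F$ consist of the traces $A\cap U$, the set $\{\star\}$, and their complements in $\Omega$. By Sauer's lemma $\ln|\mathcal F|=O(k^4)$, so Lemma 7 applies.

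In round $t$, let $\Omega_t$ consist of $\star$ and the unseen points of $U$, and let $y_t$ be the choice of the player in Lemma 7.

- If $y_t\in U$, output the point mass at $y_t$.
- If $y_t=\star$, remove a distribution from the queue and output it conditioned on the unseen points.

Then report $\omega_t=x_t$ if $x_t\in U$, and $\omega_t=\star$ otherwise. Since the stream has no repetitions, $\omega_t\in\Omega_t$.

**At the end of block $j$.** Let $R_j$ be the set of examples in the block that were reported as $\star$. Let $s_j$ be the number of rounds in the block with $y_t=\star$. Applying Lemma 7 to $\{\star\}$ in each window gives
$$\big|s_j-|R_j|\big|\le\varepsilon W.$$

Apply Lemma 5 to the sets of examples seen at successive window boundaries. It shows that each tuple makes at most $D\ell\le\varepsilon W$ points of $R_j$ rare. Since $\varepsilon W\ge1$, Lemma 6 gives a spread $\rho_j$ with error at most $3\varepsilon W$. Therefore
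$$\big|s_j\rho_j(A)-|R_j\cap A|\big|\le4\varepsilon W\qquad\text{for all }A\in\mathcal A. \tag{2}$$
Add $s_j$ copies of $\rho_j$ to the queue. Every block thus starts with $W$ entries, so an entry is always available when needed.

**The error.** Fix $A$, and first let $n$ be the end of a block.

- By Lemma 7, the point-mass outputs and the examples not reported as $\star$ have counts in $A$ that differ by at most $\varepsilon n$.
- A spread distribution gives the seen points mass at most $1/T$. So conditioning changes the total mass of $A$ by at most $1$.
- The distributions removed from the queue give $A$ a total mass within $W$ of $\sum_js_j\rho_j(A)$, because the queue starts and ends with $W$ entries.
- By (2), this last sum is within $4\varepsilon n$ of $\sum_j|R_j\cap A|$.

An incomplete block adds at most $W$. The total is at most $5\varepsilon T+2W+1$, as required. ∎

## 6 Discussion and Future Directions

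The branch dimension decides which collections of groups a generated corpus can represent for every countable class of languages. Whenever representation is possible in this sense, it is possible at a fixed polynomial rate. Three questions remain.

**The Optimal Rate.** We do not claim that the exponent $1/12$ is optimal, and the constant $C_d$ is large because it comes from a Ramsey argument. Does finite branch dimension always allow error $n^{-1/2+o(1)}$?

**Particular Languages.** A collection of infinite dimension may still be representable for a given language. Which natural languages allow two or more numerical attributes to be represented together?

**Computation.** Our generator uses unrestricted knowledge of $\mathcal H$ and $\mathcal A$. In view of the membership-query barrier of [PRR25], it would be useful to know which oracles suffice to compute watch lists.

## Appendix A: Proof of Theorem 1

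*Proof of Necessity (part 2).* Call $Z\subseteq\mathcal X$ *deep* if it contains carved trees of every height. By assumption $\mathcal X$ is deep, and no finite set is. By Lemma 1(i), every finite partition of a deep set has a deep part.

**Step 1: Separating a tree from later points.** We claim that, for every $h$, a deep set $Z$ contains a tree of distinct points $(z_\sigma)_{\sigma\in\mathbb T_2(h)}$ and a deep set $Z'$ disjoint from it, with the following property:

> (∗) Every branch is cut out of the tree by an intersection of three literals that is disjoint from $Z'$.

Take a carved tree of height $2h+1$ in $Z$, and fix two literals for each branch. These finitely many literals divide the rest of $Z$ into finitely many types. Let $Z'$ be a deep type class.

If no branch has an intersection containing $Z'$, then all these intersections are disjoint from $Z'$. The top $h$ levels then satisfy (∗), with one literal repeated.

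Otherwise the literals $B_0,B_0'$ of some branch both contain $Z'$. One subtree of the root avoids this branch. It has height $2h$, and each of its points lies outside $B_0$ or outside $B_0'$. By Lemma 1(i), it contains a copy of height $h$ lying outside one of them, say $B_0$. This copy satisfies (∗), with $\mathcal X\setminus B_0$ as the third literal.

**Step 2: The language.** Let $X_0=\mathcal X$. At stage $i\ge1$, put
$$m_i=\sum_{j<i}|Z_j|,\qquad n_i=i(m_i+1).$$
Apply Step 1 to $X_{i-1}$ with $h=in_i+1$, and call the resulting deep set $X_i$. Let $Z_i$ consist of the points of the tree at depths $i,2i,\dots,n_ii$.

The sets $Z_i$ are disjoint, and $Z_j\subseteq X_i$ for $j>i$. Put $K=\bigcup_iZ_i$. This language does not depend on the generator.

**Step 3: The enumeration.** Fix a generator, and suppose $Z_1,\dots,Z_{i-1}$ have been listed. Choose a uniformly random branch of the $i$-th tree. Let $P$ be its $n_i$ points in $Z_i$, and list them from the top down.

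At each of these steps, every unseen point of $Z_i$ belongs to $P$ with conditional probability at most $2^{-i}$. So some branch satisfies
$$\sum_{t=m_i+1}^{m_i+n_i}\mu_t\big(P\setminus\{x_1,\dots,x_t\}\big)\le2^{-i}n_i. \tag{3}$$
Use this branch, and then list the rest of $Z_i$. Doing so for every $i$ enumerates $K$.

Suppose the generator is eventually consistent on this enumeration, and let $i$ be large. The outputs in (3) are then supported on unseen points of $Z_i\cup X_i$. By (∗), there are literals with
$$B_1\cap B_2\cap B_3\cap(Z_i\cup X_i)=P.$$
By (3), these outputs give one of the three complements $\mathcal X\setminus B_j$ a total mass of at least $(1-2^{-i})n_i/3$. That complement contains at most $m_i$ of the first $m_i+n_i$ examples. Hence
$$\operatorname{err}_{m_i+n_i}\ge\frac{(1-2^{-i})n_i/3-m_i}{m_i+n_i}\longrightarrow\frac13 .\qquad∎$$

*Proof of Sufficiency (part 1).* List $\mathcal H$ as $K_1,K_2,\dots$, with repetitions if it is finite. For $i\ge0$, *phase $i$* consists of the times $2^i\le t<2^{i+1}$. We treat $\mu_t$ as the output made just before $x_{t+1}$ arrives.

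Each phase is divided into *runs*. When a run starts, let $S$ be the set of examples seen, and let $J=\{j\le i:S\subseteq K_j\}$. Take the largest $m\in\{0,\dots,i\}$ for which
$$L=\bigcap_{j\in J,\ j\le m}K_j$$
is infinite, where an empty intersection is $\mathcal X$. On the subsequent examples, follow the strategy of Proposition 2 for the language $L\setminus S$ with horizon $2^{i+1}$. The run ends when the phase ends or when an example outside $L$ arrives.

**Property 1: Corpus error.** An example outside $L$ removes an index from $J$. So phase $i$ has at most $i+1$ runs. Proposition 2 covers all pairs $(\mu_t,x_{t+1})$ in a run except possibly the last. Hence, for every $A\in\mathcal A$ and $n\ge2$,
$$\Big|\sum_{t\le n}\big(\mu_t(A)-\mathbf 1_A(x_{t+1})\big)\Big|\le\sum_{i\le\log_2n}O\big((i+1)^8\,2^{10i/11}\big)=O(n^{10/11}\log^8n).$$
Replacing $x_{t+1}$ by $x_t$ changes the sum by at most $1$. Since $10/11<11/12$ and $\operatorname{err}_1\le1$, we obtain $\operatorname{err}_n\le C_dn^{-1/12}$ on every stream and for every $n$.

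**Property 2: Consistency.** Suppose the stream lies in $K=K_z$. Let $c$ bound the sizes of all finite sets that are intersections of some of $K_1,\dots,K_z$. Consider any run in a phase with $i\ge z$ and $2^i>c$.

The set $\bigcap_{j\in J,\,j\le z}K_j$ contains $S$, and $|S|\ge2^i>c$, so it is infinite. Thus $m\ge z$. Since $z\in J$, we have $L\subseteq K$. Every output of the run is therefore supported on unseen points of $K$. The first such phase depends only on $z$ and $c$, which gives the required time $t_K$. ∎
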